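\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\whv}{\widehat{v}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{How Often Can the Source of a Rumor Be Caught?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rumor spreads on a known infinite tree according to the SI model, and we
must name its source from one snapshot. On the $d$-regular tree, the maximum
likelihood estimator of Shah and Zaman succeeds with limiting probability
$1/4$ for $d=3$, never more than $1/2$, and about $1-\ln 2$ for large $d$. We
show that this is not the best possible. A simple linear-time estimator does
strictly better for every location of the source, and we prove that it is
exactly minimax. Its detection probability is $1/3$ for $d=3$, exceeds $1/2$
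at $d=5$, and tends to $1$ as $d\to\infty$. We then drop regularity. On every
tree with degrees between $d\ge3$ and $D$, every source can be found at every
time with probability at least $(Cd\ln d\ln D)^{-1/(d-2)}$. For fixed $d$ and
$D\to\infty$ we determine the optimal worst-case probability asymptotically,
including its constant. For $d=3$ it is $(2+o(1))/\ln D$.
\end{abstract}

\section{Introduction}

By the time a rumor, a virus or a failure is noticed in a network, the order
in which it reached the nodes has often been lost. What remains is the set of
affected nodes and a map of the network. The basic question is how often the
first node can be identified from these two pieces of information.

Regular trees are the benchmark for this question, and the detection
probability of the maximum likelihood (ML) estimator has served as the
answer. The reason is that ML is the Bayes rule for a uniform prior. However,
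an infinite tree carries no uniform prior. When the tree expands, such a
prior cannot even be approximated, because every finite set has a boundary
comparable to its size. In this paper we show that the true answer is larger,
compute it, and extend it to trees with arbitrary bounded degrees of at least
three.

\subsection{Related Work}

Shah and Zaman \cite{SZ11} posed the problem of estimating the source from
the infected set and the underlying graph. They showed that on the
$d$-regular tree the ML estimator is the \emph{rumor center}, the centroid of
the infected set. Their main results say that its asymptotic detection
probability $\alpha_d$ vanishes for $d=2$, lies in $(0,1/2]$ for $d\ge3$, and
equals $1/4$ for $d=3$. In \cite[Theorem 3.1 and Corollary 1]{SZ16} they used
P\'olya urns to prove
\begin{equation}\label{eq:alpha}
\alpha_d=dF(1/2)-(d-1),\qquad \lim_{d\to\infty}\alpha_d=1-\ln2,
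\end{equation}
where $F$ is the distribution function of the
$\mathrm{Beta}\big(\frac1{d-2},\frac{d-1}{d-2}\big)$ law. To our knowledge
this is the best previous guarantee valid for every source. Dong, Zhang and
Tan \cite{DZT} obtain larger values when the source is known to lie in a
given set of suspects.

A second line of work allows several guesses \cite{BDL,KL,ABF}. Crane and Xu
\cite{CX} proved that ranking by rumor centrality is optimal when only the
unlabeled shape of the infected tree is observed. Addario-Berry et al.\
\cite{ABF} showed that $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$ guesses are
then necessary and sufficient for error $\varepsilon$.

For non-regular trees, the results of \cite{SZ11,SZ16} concern one
distinguished source: the root of a Galton--Watson tree, or a node around
which a polynomially growing tree is balanced. Khim and Loh
\cite[Proposition 1]{KL} showed that rumor centrality already fails on two
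regular trees of different degrees joined by an edge. Both \cite{SZ11} and
\cite{KL} name general non-regular trees as an open direction.

We judge an estimator by its detection probability at the worst source.
Goenka, Keevash and Przyby{\l}owski \cite{GKP} use this criterion for the
starting point of a random walk. It is classical that the best invariant rule
need not be minimax when the symmetry group is nonamenable; see the survey
\cite{BM} and Stone's example on the free group \cite{Stone}. The remedy of
keeping only the symmetry of an amenable subgroup goes back to Stein's
treatment of covariance matrices \cite{JS}. Our estimator for regular trees
applies that idea, with the subgroup that fixes a direction to infinity.

\subsection{Our Contributions}

We find the optimal detection probability on regular trees
(Theorem~\ref{thm:reg}). Orient the tree once, with no knowledge of the
source. The rumor center is the deepest node whose subtree holds more than
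half of the infected nodes. Replacing one half by $1-1/d$ gives an estimator
that is minimax at every time. Its limiting detection probability $\beta_d$
is the same for all sources and strictly exceeds $\alpha_d$:
\begin{center}
\begin{tabular}{c|cccccc}
$d$ & 3 & 4 & 5 & 10 & 100 & $\to\infty$\\ \hline
$\alpha_d$ (rumor center) & 0.250 & 0.273 & 0.283 & 0.297 & 0.306 & $1-\ln2$\\
$\beta_d$ (optimal) & 0.333 & 0.436 & 0.507 & 0.685 & 0.945 & 1
\end{tabular}
\end{center}
Since the gain holds for each source, it also holds under every prior
distribution on the nodes.

We next give an estimator for an arbitrary tree with degrees in $[d,D]$
(Theorem~\ref{thm:gen}), and show that its dependence on $D$ is of the
optimal order. A refined estimator attains the exact worst-case constant as
$D\to\infty$ (Theorem~\ref{thm:worst}). Finally, on regular trees we prove
bounds that hold for arbitrary spreading time distributions and tend to $1$
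with the degree (Theorem~\ref{thm:law}). For general distributions,
\cite[Theorem 3.2]{SZ16} gives a positive but unspecified probability.

All our estimators use the position of the infected set inside the known
network, as the formulation in \cite{SZ11} permits. They do not apply when
only the unlabeled infected tree is available, so there is no conflict with
\cite{CX}.

\subsection{Organization}

Section~\ref{sec:est} defines the model and the estimators.
Section~\ref{sec:prop} relates the estimator for regular trees to rumor
centrality. Section~\ref{sec:main} states the results, and
Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists open
questions. The proof of one lemma is deferred to the Appendix.

\section{Rumor Source Estimators}\label{sec:est}

\subsection{Spreading Model and Detection Probability}

Let $G$ be an infinite tree with all degrees in $[d,D]$, where
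$3\le d\le D<\infty$. Throughout,
\[
a=d-2,\qquad b=d-1,\qquad s=1/a .
\]
The edges carry independent exponential times of rate $1$. Under $\P_v$ the
source is $v$, and node $u$ is infected at time $T_u$, the sum of the edge
times on the path from $v$ to $u$. This is the susceptible-infected (SI)
model. We write $I_t=\{u:T_u\le t\}$, which is almost surely finite, and
$G_N$ for the set of the first $N$ infected nodes.

An \emph{estimator} is a family $\psi=(\psi_t)$ of possibly randomized maps
from finite connected sets $S\subset G$ to nodes. Define
\[
p(G)=\sup_\psi\,\inf_{v\in G}\,\liminf_{t\to\infty}
\P_v\big(\psi_t(I_t)=v\big),
\]
and let $p(d,D)$ be the infimum of $p(G)$ over all trees with degrees in
$[d,D]$. Our upper bounds thus apply even to estimators that know $t$. The
two estimators of this section do not use $t$.

Fix any ray in $G$. From each node $u$ there is a unique ray that eventually
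coincides with it. The next node on that ray is the \emph{parent} of $u$, and
the other neighbors of $u$ are its \emph{children}. Let $V_u$ consist of $u$
and its descendants. The \emph{depth} $h$ increases by one from parent to
child. It is defined up to an additive constant, which affects none of our
estimators.

\subsection{Rumor Source Estimator: Regular Trees}

Let $G$ be $d$-regular, and let $S$ be the observed set. Call $u$
\emph{heavy} if
\[
|S\cap V_u|>(1-1/d)\,|S| .
\]
The highest node of $S$ is heavy, and so is the parent of any heavy node. Two
heavy nodes cannot have disjoint subtrees. Hence the heavy nodes form a ray,
whose deepest node lies in $S$. We call this node the \emph{oriented center}
and denote it by $\whv(S)$.

For example, when $|S|=2$ the two infected nodes have equal likelihood, and
ML with random tie-breaking succeeds with probability $1/2$. The oriented
center is the upper node. It is correct whenever the first transmission goes
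to a child, which has probability $1-1/d$ for every source.

\subsection{Rumor Source Estimator: General Trees}\label{ssec:gen}

On a non-regular tree the fastest growing regions dominate the subtree sizes.
We therefore measure the age of the infection at every node on a subtree of
the same shape. For each node, \emph{mark} $b$ of its children in any fixed
way. Let $V_u^\circ$ consist of $u$ and the nodes reached from $u$ by
repeatedly passing to a marked child. This is a complete $b$-ary tree. Put
$n_u=|S\cap V_u^\circ|$ and
\begin{equation}\label{eq:Z}
Z_u=\mathbf 1\{u\in S\}\Big(1+\sum_c n_c-\max_c n_c\Big),
\end{equation}
where $c$ ranges over the marked children of $u$. The largest branch is
discarded because the rumor may have reached $u$ through it. Set
\[
\theta=\tfrac32,\qquad \ell=2\ln(2D),\qquad
\delta=\frac1{10\,d\ln d},\qquad L=\ell/\delta .
\]
Give each node the score $\theta^{-h(u)}Z_u$, and let $w^*$ be a node of
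maximal score. The estimate $\widetilde v(S)$ is the highest node, among
$w^*$ and its ancestors, whose score is at least $1/L$ times the maximal
score.

\section{The Oriented Center: Properties \& Algorithm}\label{sec:prop}

\subsection{Relation to Rumor Centrality}

Let $G$ be $d$-regular and $|S|=N$. The rumor centrality $R(v,S)$ is the
number of orders in which $S$ can be infected from $v$. We set $R(v,S)=0$ for
$v\notin S$. We use two identities from \cite[Sections 2.3 and 3.2]{SZ11}:
\begin{equation}\label{eq:SZ}
\P_v(G_N=S)=c_{d,N}\,R(v,S),\qquad
\frac{R(u,S)}{R(w,S)}=\frac{|S\cap V_u|}{N-|S\cap V_u|}.
\end{equation}
Here $c_{d,N}$ depends only on $d$ and $N$, and in the second identity
$u,w\in S$ and $u$ is a child of $w$. When $N$ nodes are infected, the total
infection rate is $aN+2$. So the sequence $(G_N)$ is independent of the jump
times, and
\begin{equation}\label{eq:time}
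\P_v(I_t=S)=\P(|I_t|=N)\,\P_v(G_N=S).
\end{equation}

\begin{prop}\label{prop:uni}
The function $v\mapsto b^{-h(v)}R(v,S)$ is nonincreasing along every path
leading away from $\whv(S)$.
\end{prop}
\begin{proof}
By \eqref{eq:SZ}, a step within $S$ from a node to its child $u$ multiplies
the function by $n/(b(N-n))$, where $n=|S\cap V_u|$. This factor exceeds $1$
exactly when $u$ is heavy. A path leading away from $\whv(S)$ consists of
upward steps out of heavy nodes, followed by downward steps into nodes that
are not heavy. No such step within $S$ increases the function. Once the path
leaves $S$ it does not return, and the function is zero from then on.
\end{proof}

\subsection{Computation}

One pass from the leaves of $S$ to its highest node computes $|S\cap V_u|$,
$n_u$ and $Z_u$ for all $u\in S$. Thus $\whv$ and $\widetilde v$ both take
$O(|S|)$ arithmetic operations.

\section{Main Results}\label{sec:main}

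\subsection{Regular Trees: Optimal Detection}

\begin{thm}\label{thm:reg}
Let $G$ be the $d$-regular tree, $d\ge3$, and let $F$ be the distribution
function of the $\mathrm{Beta}(s,1+s)$ law.
\begin{enumerate}
\item[(a)] For every $t>0$, the probability
$\beta_d(t)=\P_v(\whv(I_t)=v)$ does not depend on $v$. Every estimator
satisfies $\inf_v\P_v(\psi_t(I_t)=v)\le\beta_d(t)$. The same holds with $G_N$
in place of $I_t$, for every $N$.
\item[(b)] We have $p(G)=\lim_{t\to\infty}\beta_d(t)=\beta_d$, where
\[
\beta_d=F(1/d)-(d-1)\big(1-F(1-1/d)\big).
\]
\item[(c)] For every $d\ge3$, $\beta_d>\alpha_d$. Moreover,
\[
\beta_3=\frac13,\qquad \beta_4=\frac{2\sqrt3}{\pi}-\frac23,\qquad
\beta_d=1-\frac{\ln d+O(1)}{d}.
\]
\end{enumerate}
\end{thm}

In particular, the ceiling of $1/2$ in \cite[Theorem 2]{SZ11} limits the ML
estimator but does not limit source detection.

\subsection{General Trees: Detection of Every Source}

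\begin{thm}\label{thm:gen}
There is an absolute constant $C_0$ such that, for every tree with degrees in
$[d,D]$, every source $v$ and every $t>0$,
\[
\P_v\big(\widetilde v(I_t)=v\big)\ \ge\ (C_0\,d\ln d\,\ln D)^{-1/(d-2)} .
\]
\end{thm}

No balance between the branches is assumed. They may grow at different
exponential rates, as in the example of \cite{KL}, or have no growth rate at
all.

\subsection{General Trees: The Exact Worst Case}

\begin{thm}\label{thm:worst}
\begin{enumerate}
\item[(a)] For all $3\le d\le D$,
\[
(C_0\,d\ln d\,\ln D)^{-1/(d-2)}\ \le\ p(d,D)\ \le\
\Big(\frac{30}{d+\ln D}\Big)^{1/(d-2)} .
\]
\item[(b)] For fixed $d\ge3$, with $s=1/(d-2)$, as $D\to\infty$,
\[
p(d,D)\sim\frac{\Gamma(1+2s)}{\Gamma(1+s)}\,(\ln D)^{-s}.
\]
In particular, $p(3,D)\sim2/\ln D$.
\end{enumerate}
\end{thm}

Part (a) gives a threshold. As $d\to\infty$, we have $p(d,D)\to1$ if and only
if $\ln\ln D=o(d)$. If $\ln\ln D=o(\ln d)$, then $1-p(d,D)\sim(\ln d)/d$, so
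to first order no tree in the class is harder than the regular one. The
estimator that attains the constant in (b) uses $t$.

\subsection{Regular Trees: Arbitrary Spreading Times}

\begin{thm}\label{thm:law}
Let $G$ be $d$-regular with $d\ge3$, and fix $t$. Let the edge times be
independent with any common law on $[0,\infty)$ for which $I_t$ is almost
surely finite. For every $\rho\in(0,1)$ there is an estimator, depending on
$t$ and on the law, that finds every source with probability at least
\[
(1-\rho)\,\P\big(\mathrm{Bin}(d-1,\rho)\ge2\big).
\]
The maximum of this bound over $\rho$ is at least $4/27$, and at least
$1-(\ln d+\ln\ln d+O(1))/d$.
\end{thm}

By Theorem~\ref{thm:reg}(c), the exponential law is therefore the hardest one
to first order as $d\to\infty$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:reg}}

\emph{Detection probability.} The $d$ branches of $G_N$ at the source $v$
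have sizes with a common law, say that of $Y_N$. We have $\whv=v$ exactly
when $v$ is heavy and none of its children is. Now $v$ is heavy exactly when
the branch through its parent has fewer than $N/d$ nodes. The $b$ events that
a given child is heavy are disjoint, and each implies that $v$ is heavy.
Hence
\begin{equation}\label{eq:finiteN}
\P_v\big(\whv(G_N)=v\big)=\P(Y_N<N/d)-b\,\P\big(Y_N>(1-1/d)N\big).
\end{equation}
This does not depend on $v$. By \eqref{eq:time}, $\beta_d(t)$ is the average
of \eqref{eq:finiteN} over the law of $|I_t|$.

As in \cite{SZ16}, the numbers of boundary edges inside and outside one
branch form a P\'olya urn. It starts from $(1,b)$, and each draw adds $a$
balls of the color drawn. So $Y_N/N$ converges in law to
$\mathrm{Beta}(1/a,b/a)=\mathrm{Beta}(s,1+s)$. Since $|I_t|\to\infty$, it
follows that $\beta_d(t)\to\beta_d$.

\medskip\noindent
\emph{Optimality.} Fix a node $o$ and an integer $J\ge3$, and normalize
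$h(o)=0$. Let $\Lambda=\{v\in V_o:h(v)<J\}$. There are $b^k$ nodes of depth
$k$ in $\Lambda$, so $\pi(v)=b^{-h(v)}/J$ is a probability distribution on
$\Lambda$.

By \eqref{eq:SZ} and \eqref{eq:time}, the Bayes rule for $\pi$ maximizes
$b^{-h(v)}R(v,S)$ over $v\in\Lambda$. Since $\Lambda$ is connected, every
path from $\whv(S)$ into $\Lambda$ passes through the node of $\Lambda$
nearest to $\whv(S)$. By Proposition~\ref{prop:uni}, returning this nearest
node is a Bayes rule. If $v\in\Lambda$ and $1\le h(v)\le J-2$, then all
neighbors of $v$ lie in $\Lambda$, so this rule returns $v$ only when
$\whv(S)=v$. The two remaining levels have total mass $2/J$. Therefore every
estimator satisfies
\[
\sum_{v\in\Lambda}\pi(v)\,\P_v\big(\psi_t(I_t)=v\big)\le\beta_d(t)+2/J .
\]
Letting $J\to\infty$ proves (a), and the argument for $G_N$ is identical.
Since $\Lambda$ is finite and does not depend on $t$, we may instead let
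$t\to\infty$ first. This gives $p(G)\le\beta_d+2/J$ for every $J$, which
proves (b).

\medskip\noindent
\emph{Comparison.} Let $\Phi(x)=F(x)-b(1-F(1-x))$. Then $\beta_d=\Phi(1/d)$,
and $\alpha_d=\Phi(1/2)$ by \eqref{eq:alpha}. With $B$ the beta function,
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad \Phi'(x)=\frac{(x(1-x))^{s-1}\,(1-d\cdot x)}{B(s,1+s)} .
\end{equation}
The derivative is negative on $(1/d,1/2]$, so $\beta_d>\alpha_d$. The values
of $\beta_3$ and $\beta_4$ follow from $F(x)=1-(1-x)^2$ and
$F(x)=\frac2\pi\big(\arcsin\sqrt x+\sqrt{x(1-x)}\big)$ respectively. For
large $d$ we have $sB(s,1+s)=\Gamma(1+s)^2/\Gamma(1+2s)=1+O(s^2)$, and
$(1-x)^{s-1}=1+O(1/d)$ on $[0,1/d]$. Integrating \eqref{eq:Phi} gives
$\beta_d=d^{-s}(1+O(1/d))$, which completes (c). \qed

\subsection{Proof of Theorem \ref{thm:gen}}\label{ssec:pfgen}

Consider a branch made of one edge followed by a complete $b$-ary tree, and
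infect its outer endpoint at time $0$. Let $X(r)$ be the number of infected
nodes of the $b$-ary tree at time $r$, with $X(r)=0$ for $r\le0$. This is a
pure birth process with rate $1+an$ in state $n$. Its forward equations give
the negative binomial law
\begin{equation}\label{eq:NB}
\P(X(r)=n)=\frac{\Gamma(n+s)}{\Gamma(s)\,n!}\,(e^{-ar})^{s}(1-e^{-ar})^n,
\qquad r>0 .
\end{equation}
A sum of $m$ independent copies has the same law with $ms$ in place of $s$.
Multiplied by $e^{-ar}$, it converges in law to $\mathrm{Gamma}(ms)$ as
$r\to\infty$. In particular, one plus a sum of $a$ copies is geometric on
$\{1,2,\dots\}$ with mean $e^{ar}$.

Fix the source $v$ and normalize $h(v)=0$. Let $v=v_0,v_1,v_2,\dots$ be the
ray of its ancestors. Write $T_j=T_{v_j}$, and let $\cR$ be the
$\sigma$-field generated by all $T_j$. The increments of $(T_j)$ are
independent exponentials, so
\begin{equation}\label{eq:ray}
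\E\big[e^{-aT_j}\mid T_1,\dots,T_i\big]=b^{\,i-j}e^{-aT_i}\qquad(j\ge i).
\end{equation}
Say that $u$ has \emph{type} $(j,k)$ if the path from $v$ to $u$ makes $j$
upward steps and then $k$ downward steps. There are at most $D^k$ nodes of
this type, and each has $h(u)=k-j$ and $T_u\ge T_j$.

For each $u$, choose a marked child $c$, taking the one with $v\in V_c$ if
there is one. Let $\overline Z_u$ be defined as in \eqref{eq:Z} with $S=I_t$,
but with this child discarded in place of the largest. Put
$W_u=e^{-a(t-T_u)}\overline Z_u$. Since $Z_u\le\overline Z_u$,
\begin{equation}\label{eq:zeta}
\zeta_u:=e^{-at}Z_u\le e^{-aT_j}W_u\qquad\text{for $u$ of type $(j,k)$.}
\end{equation}
The variables $\zeta_u$ and $W_u$ with $u\in V_v$ depend only on the edges
inside $V_v$. The variables $T_j$, and $W_u$ with $u\notin V_v$, depend only
on the other edges. These two families are therefore independent.

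Let $A_j$ be the supremum of $\theta^{-k}W_u$ over all $k\ge0$ and all $u$ of
type $(j,k)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:tails}
The following hold for every $t>0$.
\begin{enumerate}
\item[(i)] $\E[W_u\mid\cR]\le1$ for every $u$. For any fixed set of $n$
nodes, $\E[\max_uW_u\mid\cR]\le2+\ln n$.
\item[(ii)] $\P(A_j>\ell\mid\cR)\le1/(2D)$ and $\E[A_j\mid\cR]\le2\ell$ for
every $j\ge0$.
\item[(iii)] $\P(\zeta_v\le x)\le2x\,(1+\ln(1/x))$ for $0<x\le1$.
\end{enumerate}
\end{lemma}

Multiplying all scores by $e^{-at}$ does not change $\widetilde v$, so we
take the scores to be $\sigma_u=\theta^{-h(u)}\zeta_u$. Define
\[
\mathcal E=\{\zeta_v>\delta,\ A_0\le\ell\},\qquad
H=\sum_{j\ge1}\theta^je^{-aT_j}\big(W_{v_j}+A_j/\ell\big).
\]
By \eqref{eq:zeta}, we have $\sigma_u\le A_0$ for $u\in V_v$,
$\sigma_u\le\ell H$ for $u\notin V_v$, and $\sigma_{v_j}\le H$ for $j\ge1$.

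Suppose that $\mathcal E$ holds and $H<\zeta_v/L$. Every score outside $V_v$
is then less than $\delta\zeta_v<\sigma_v$, so $w^*\in V_v$. Moreover, for
all $j\ge1$,
\[
\sigma_{v_j}<\sigma_v/L\le\sigma_{w^*}/L\le\ell/L=\delta<\sigma_v .
\]
Thus $v$ meets the threshold $\sigma_{w^*}/L$ and none of its proper
ancestors does. Hence $\widetilde v=v$.

It remains to bound the probability of this event. By
Lemma~\ref{lem:tails} and \eqref{eq:ray},
\[
\E[H\mid T_1]\le3e^{-aT_1}\sum_{j\ge1}\theta^jb^{1-j}\le18\,e^{-aT_1}.
\]
Since $e^{-T_1}$ is uniform on $[0,1]$, the conditional Markov inequality
gives, for $0<y\le18$,
\[
\P(H<y)\ge\int_0^1\big(1-18x^a/y\big)_+\,\mathrm dx
=\frac ab\Big(\frac y{18}\Big)^s .
\]
Now $H$ is independent of $(\zeta_v,A_0)$, and $\zeta_v/L\le\delta$ on
$\mathcal E$. Therefore
\[
\P_v(\widetilde v=v)\ge\frac ab\,(18L)^{-s}\,\E[\zeta_v^s;\mathcal E].
\]
We have $1+\ln(1/\delta)\le\ln10+2\ln d\le5\ln d$. So
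Lemma~\ref{lem:tails}(iii) gives $\P(\zeta_v\le\delta)\le1/d$, and with (ii)
we get $\P(\mathcal E)\ge1-3/(2d)\ge1/2$. Part (iii) also gives
\[
\E\big[(-\ln\zeta_v)_+\big]\le\int_0^\infty2e^{-x}(1+x)\,\mathrm dx=4 .
\]
By Jensen's inequality conditionally on $\mathcal E$, we obtain
$\E[\zeta_v^s;\mathcal E]\ge\P(\mathcal E)e^{-8s}$. Finally, $a/b\ge e^{-s}$
and $1-3/(2d)\ge e^{-2s}$. Hence $\P_v(\widetilde v=v)\ge(18e^{11}L)^{-s}$,
and $L\le40\,d\ln d\ln D$. \qed

\subsection{Proof of Theorem \ref{thm:worst}: Upper Bounds}

Write $\lambda=\ln D$. Let $\xi$ be a $\mathrm{Gamma}(1+s)$ variable, and put
$\kappa=\E\xi^s=\Gamma(1+2s)/\Gamma(1+s)$. Let $g(x)$ be the probability that
a $\mathrm{Gamma}(s)$ variable exceeds $x$. For $x\ge0$,
\begin{equation}\label{eq:g}
\frac{s\,e^{-x-1}}{x+1}\le g(x)\le e^{-x}.
\end{equation}
The lower bound comes from integrating the density over $[x,x+1]$ and using
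$\Gamma(s)\le1/s$. The upper bound holds because $s\le1$.

Let $G$ have one node $o$ of degree $D$, with all other nodes of degree $d$.
Removing $o$ leaves $D$ complete $b$-ary trees, rooted at $u_1,\dots,u_D$.
Let $S_1,\dots,S_D$ be their infected parts at time $t$. Choose the source
uniformly among the $u_i$, and reveal to the estimator the time $\tau$ at
which $o$ is infected. This time is exponential and independent of the
source.

Given $\tau<t$ and the source $u_i$, the parts are independent. The size
$|S_i|$ is one plus a sum of $b$ copies of $X(t)$, and each other size is a
copy of $X(t-\tau)$. Given that its size is $n\ge1$, a part has the same law
in both cases, because the total infection rate in a $b$-ary tree depends
only on the current size. By \eqref{eq:NB}, the posterior probability of
$u_i$ is therefore proportional to
\[
n\Big(\frac{1-e^{-at}}{1-e^{-a(t-\tau)}}\Big)^n,\qquad n=|S_i| .
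\]
This is increasing in $n$, so the Bayes rule selects a largest part. Let $M$
be the maximum of $D-1$ independent $\mathrm{Gamma}(s)$ variables, with
$\xi$, $M$ and $\tau$ independent. Letting $t\to\infty$ gives
\begin{equation}\label{eq:hub}
p(d,D)\le p(G)\le\P\big(\xi\ge e^{-a\tau}M\big)
=\E\big[\min(1,\xi/M)^s\big].
\end{equation}

For fixed $d$ and $\varepsilon\in(0,1)$, \eqref{eq:g} gives
$\P(M\le(1-\varepsilon)\lambda)\le\exp(-cD^\varepsilon/\lambda)$ for some
$c>0$. So \eqref{eq:hub} is at most
$\kappa((1-\varepsilon)\lambda)^{-s}+o(\lambda^{-s})$. This proves the upper
bound in (b).

For (a), suppose first that $\lambda>2d$, so that $D\ge d^4$. With
$x=\lambda/4$, \eqref{eq:g} gives $g(x)\ge se^{-2x-1}\ge D^{-3/4}/e$. Hence
\[
\P(M\le x)\le\exp(-D^{1/4}/3)\le3e^{-x}\le3/x .
\]
Since $\E\xi\le2$, we get
$\E\min(1,\xi/M)\le5/x=20/\lambda\le30/(d+\lambda)$. Jensen's inequality in
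\eqref{eq:hub} gives the claim. If instead $\lambda\le2d$, we use the
$d$-regular tree. Folding the beta integral at $1/2$ shows that
\[
B(s,1+s)=\int_0^{1/2}(x(1-x))^{s-1}\,\mathrm dx\ge2^{-s}/s .
\]
Thus $\beta_d\le F(1/d)\le(2/d)^s\le(6/(d+\lambda))^s$. \qed

\subsection{Proof of Theorem \ref{thm:worst}: Lower Bounds}

The lower bound in (a) is Theorem~\ref{thm:gen}. For (b), fix $d$ and let
$\lambda=\ln D$ be large. We keep the notation of Section~\ref{ssec:pfgen}.
The constants $c,C>0$ depend only on $d$, and all estimates are uniform in
$G$ and $v$. An estimator that knows $t$ can compute every $\zeta_u$.

Call a node a \emph{hub} if it has at least $\lambda^7$ children. We give one
rule for sources whose parent is not a hub and another for the remaining
sources, and then choose between the rules at random. Ties are broken
arbitrarily, and a rule with no candidate returns an arbitrary node.

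\medskip\noindent
\emph{Rule 1.} Return a node of least depth in $\{u:\zeta_u>1/20\}$.

\medskip
Suppose that $v_1$ is not a hub. Every $u\ne v$ with $h(u)\le0$ has a type
$(j,k)$ with $j\ge1$ and $k\le j$. There are at most $\lambda^7$ such nodes
with $j=1$, and at most $D^{j+1}$ for each $j\ge2$. Let $H'$ be the supremum
of $e^{-aT_j}W_u$ over all of them. By Lemma~\ref{lem:tails}(i) and
\eqref{eq:ray}, for some $C\ge1$,
\[
\E[H'\mid T_1,T_2]\le C\big(e^{-aT_1}\ln\lambda+e^{-aT_2}\lambda\big).
\]
Put $x_1=s\ln(80C\ln\lambda)$ and $x_2=s\ln(80C\lambda)$. On the event
$\{T_1\ge x_1,\,T_2\ge x_2\}$ the right side is at most $1/40$, so
$H'\le1/20$ with conditional probability at least $1/2$. This event has
probability at least
\[
\int_{x_1}^{x_2}e^{-r}e^{-(x_2-r)}\,\mathrm dr=(x_2-x_1)e^{-x_2}.
\]
Independently, $\zeta_v>1/20$ with probability at least $1/2$, by
Lemma~\ref{lem:tails}(iii). When $H'\le1/20<\zeta_v$, Rule 1 returns $v$, by
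\eqref{eq:zeta}. Hence, for all $t$,
\begin{equation}\label{eq:rule1}
\P_v(\text{Rule 1 returns }v)\ge c\,\lambda^{-s}\ln\lambda .
\end{equation}

\medskip\noindent
\emph{Rule 2.} Let $U=\{u:\zeta_u>\lambda^{-1/2}\}$. Call $u\in U$
\emph{eligible} if its parent is a hub, no proper ancestor of $u$ is in $U$,
and $h(u)\le\lambda+\min_Uh$. For a hub $w$, let $Q_w$ be the fraction of its
children $u$, marked or not, with $n_u\ge e^{at}/\lambda$. Among the parents
of eligible nodes, select one that maximizes $Q_w-h(w)/\lambda^2$. Return its
child $u$ with the largest $n_u$.

\medskip
Suppose that $v_1$ is a hub. Fix $K>1$, and put $\Delta=e^{aT_1}/\lambda$ and
$\Omega=\{1/K\le\Delta\le K\}$. For $\lambda\ge K$,
\begin{equation}\label{eq:Delta}
\P(\Delta>y)=(\lambda y)^{-s}\qquad(y\ge1/K),
\end{equation}
so $\P(\Omega)\le K^s\lambda^{-s}$. Let
$q_t(r)=\P(X(t-r)\ge e^{at}/\lambda)$, which is nonincreasing in $r$. Call an
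event $\mathcal B$ \emph{negligible} if
$\limsup_{t\to\infty}\P(\mathcal B\cap\Omega)=o(\lambda^{-s})$ as
$D\to\infty$. We claim that the following five events are negligible.

\begin{enumerate}
\item[(B1)] \emph{$v\notin U$.} This event is independent of $\Omega$, and it
has probability $o(1)$ by Lemma~\ref{lem:tails}(iii).

\item[(B2)] \emph{$v_j\in U$ for some $j\ge1$.} On $\Omega$, by
\eqref{eq:ray}, \eqref{eq:zeta} and Markov's inequality, its probability
given $T_1$ is at most $2\lambda^{1/2}e^{-aT_1}\le2K\lambda^{-1/2}$.

\item[(B3)] \emph{Some $u\in U$ with $h(u)\le\lambda$ has a type $(j,k)$ with
$j>\lambda$.} Here $k\le2j$, so there are at most $D^{2j+1}$ candidates for
each $j$. By Lemma~\ref{lem:tails}(i) and Markov's inequality, the
probability is at most
\[
\lambda^{1/2}\sum_{j>\lambda}2^{-j}\big(2+(2j+1)\lambda\big)
=o(\lambda^{-s}).
\]

\item[(B4)] \emph{Some hub $w$ within distance $3\lambda$ of $v$ has
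$|Q_w-q_t(T_w)|>\lambda^{-2}/3$.} Given $T_w$, the counts $n_u$ of the
children of $w$ are independent copies of $X(t-T_w)$, except for at most one
child $u$ with $v\in V_u$. Replacing that count by an independent copy
changes $Q_w$ by at most $\lambda^{-7}$. Hoeffding's inequality with
deviation $\lambda^{-2}/4$ and a union bound give probability at most
$2D^{3\lambda+1}e^{-\lambda^3/8}=o(\lambda^{-s})$.

\item[(B5)] \emph{$q_t(T_1)-q_t(T_2)\le1/\lambda$.} As $t\to\infty$, we have
$q_t(r)\to g(e^{ar}/\lambda)$. On $\Omega$ the limit of the difference is
thus at least $\eta(T_2-T_1)$, where
\[
\eta(r)=\min_{1/K\le y\le K}\big(g(y)-g(ye^{ar})\big)>0\qquad(r>0).
\]
By Fatou's lemma and independence, the $\limsup$ is at most
$\P(\Omega)\,\P(\eta(T_2-T_1)\le1/\lambda)=o(\lambda^{-s})$.
\end{enumerate}

Suppose that none of these events occurs. A node of depth less than
$-\lambda$ has $j>\lambda$, so the failure of (B1) and (B3) gives
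$-\lambda\le\min_Uh\le0$. Since (B2) also fails, $v$ is eligible. Since (B4)
fails and $h(v_1)=-1$,
\[
Q_{v_1}-h(v_1)/\lambda^2\ge q_t(T_1)+\tfrac23\lambda^{-2}.
\]
Now let $u$ be an eligible node of type $(j,k)$ with parent $w\ne v_1$. Then
$h(u)\le\lambda$, so $j\le\lambda$ and $k\le2\lambda$. Also $u$ is not in
$V_v$ and is not an ancestor of $v$. Hence $j,k\ge1$, and $w$ is a hub of
type $(j,k-1)$ within distance $3\lambda$ of $v$. If $j=1$, then $T_w\ge T_1$
and $h(w)\ge0$. If $j\ge2$, then $T_w\ge T_2$ and $h(w)\ge-\lambda$. In both
cases the failure of (B4) and (B5) gives
\[
Q_w-h(w)/\lambda^2\le q_t(T_1)+\tfrac13\lambda^{-2}.
\]
So Rule 2 selects $v_1$. It then returns $v$ provided that $n_v>n_u$ for
every sibling $u$ of $v$.

As $t\to\infty$, the triple $(T_1,\,e^{-at}n_v,\,e^{-at}\max_un_u)$, with the
maximum taken over the siblings, converges in law to
$(T_1,\xi,e^{-aT_1}M')$. Here $T_1$, $\xi$ and $M'$ are independent, and $M'$
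is the maximum of fewer than $D$ $\mathrm{Gamma}(s)$ variables. By
\eqref{eq:g}, $\P(M'>(1+\varepsilon)\lambda)\le D^{-\varepsilon}$ for fixed
$\varepsilon>0$. Using \eqref{eq:Delta}, we conclude that
\begin{align*}
\liminf_{t\to\infty}\P_v(\text{Rule 2 returns }v)
&\ge\P\big(\Omega\cap\{\xi\Delta>1+\varepsilon\}\big)-o(\lambda^{-s})\\
&=\lambda^{-s}\,\E\Big[\Big(\min\big(K,\tfrac{\xi}{1+\varepsilon}\big)^s
-K^{-s}\Big)_+\Big]-o(\lambda^{-s}).
\end{align*}
Rule 2 does not depend on $K$ or $\varepsilon$, and the expectation tends to
$\kappa$ as $K\to\infty$ and $\varepsilon\to0$. So the left side is at least
$(\kappa-o(1))\lambda^{-s}$.

Finally, apply Rule 1 with probability $(\ln\lambda)^{-1/2}$ and Rule 2
otherwise. A source whose parent is a hub is found with limiting probability
at least $(\kappa-o(1))\lambda^{-s}$. By \eqref{eq:rule1}, any other source
is found with probability at least $c\lambda^{-s}\sqrt{\ln\lambda}$, which
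exceeds $\kappa\lambda^{-s}$ for large $D$. \qed

\subsection{Proof of Theorem \ref{thm:law}}

At time $t$, the sizes of the $d$ branches at the source are independent
copies of a finite variable $Y$. Let $m\ge0$ be the least integer with
$\P(Y>m)\le\rho$. Then $\P(Y\ge m)\ge\rho$. The nodes $u$ satisfying
\[
|I_t\cap V_u|>|I_t|/2\qquad\text{and}\qquad|I_t\setminus V_u|\le m
\]
form a ray, and the estimator returns the deepest of them.

Suppose that the branch through the parent of the source $v$ has at most $m$
nodes, and that at least two other branches have at least $m$ nodes each.
Then $v$ satisfies both conditions. For a proper descendant $u$ of $v$, the
set $I_t\setminus V_u$ contains $v$ and one of those two branches, so it has
more than $m$ nodes. Hence the estimator returns $v$. By independence, this
event has probability at least
\[
(1-\rho)\,\P(\mathrm{Bin}(b,\rho)\ge2)
=(1-\rho)\big(1-(1+a\rho)(1-\rho)^a\big).
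\]
Taking $\rho=2/3$ gives at least $4/27$. For large $d$, take
$\rho=(\ln d+\ln\ln d)/a$. Then
$(1+a\rho)(1-\rho)^a\le(1+a\rho)e^{-a\rho}=O(1/d)$, which gives the last
claim. \qed

\section{Conclusion and Future Work}\label{sec:concl}

On a known regular tree, the optimal estimator of a rumor source is an
oriented quantile of the infected set, and its detection probability tends to
one with the degree. Irregularity has a small cost: in the worst case the
detection probability decays as a power of the logarithm of the maximum
degree.

Several questions remain. We do not know $p(d,D)$ exactly for any $D>d$, nor
whether the constant in Theorem~\ref{thm:worst}(b) can be attained without
knowing $t$. It would also be interesting to decide on which expanding graphs
with cycles maximum likelihood can be improved for all sources at once.

\section*{Appendix: Proof of Lemma \ref{lem:tails}}

(i) The $a$ branches counted in $\overline Z_u$ use no edge of the path from
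$v$ to $u$, and no edge of the ray $(v_j)$. So, given $\cR$ and $T_u\le t$,
the variable $\overline Z_u$ is geometric with mean $\mu=e^{a(t-T_u)}\ge1$.
If $T_u>t$, it is zero. This gives $\E[W_u\mid\cR]\le1$. Since
$(1-1/\mu)^{\lfloor x\mu\rfloor}\le e^{1-x}$, it also gives
\begin{equation}\label{eq:Wtail}
\P(W_u>x\mid\cR)\le e^{1-x}\qquad(x\ge0).
\end{equation}
The conditional mean of a maximum over $n$ nodes is therefore at most
$\int_0^\infty\min(1,ne^{1-x})\,\mathrm dx=2+\ln n$.

\medskip\noindent
(ii) We have $\theta^k\ge1+k/2$, and $De^{-x/2}\le1/2$ for $x\ge\ell$. By
\eqref{eq:Wtail}, for such $x$,
\[
\P(A_j>x\mid\cR)\le\sum_{k\ge0}D^ke^{1-x(1+k/2)}\le2e^{1-x}.
\]
The value of this bound at $\ell$ and its integral over $[\ell,\infty)$ both
equal $e/(2D^2)\le1/(2D)$. Both claims follow.

\medskip\noindent
(iii) Let $X_1,\dots,X_b$ be the counts $n_c$ of the marked children of $v$.
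They are independent copies of $X(t)$. Since $Z_v\ge1$, we may assume that
$y=\lfloor xe^{at}\rfloor-1$ is nonnegative. The event $\zeta_v\le x$ says
that $\sum_iX_i-\max_iX_i\le y$. Put
\[
q=\P(X_1+\dots+X_a\le y)=1-(1-e^{-at})^{y+1}\le x .
\]
Since $\P(X_1\le y)^a\ge q$, we have $\P(X_1>y)\le1-q^s\le s\ln(1/q)$.

There are two ways for the event to occur. In the first, some $X_i$ exceeds
$y$ and the other $a$ counts sum to at most $y$. This has probability at most
$b\,q\,s\ln(1/q)\le2q\ln(1/q)$. In the second, $\max_iX_i\le y$, and so
$X_1+\dots+X_a\le2y$. This has probability at most
$1-(1-e^{-at})^{2y+1}\le1-(1-q)^2\le2q$. The sum $2q(1+\ln(1/q))$ is
increasing on $(0,1]$, and $q\le x$. \qed

\begin{thebibliography}{99}

\bibitem{SZ11} D.~Shah and T.~Zaman. Rumors in a network: Who's the culprit?
\emph{IEEE Trans. Inform. Theory}, 57:5163--5181, 2011. arXiv:0909.4370.

\bibitem{SZ16} D.~Shah and T.~Zaman. Finding rumor sources on random trees.
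\emph{Operations Research}, 64:736--755, 2016. arXiv:1110.6230.

\bibitem{DZT} W.~Dong, W.~Zhang and C.~W. Tan. Rooting out the rumor culprit
from suspects. arXiv:1301.6312, 2013.

\bibitem{BDL} S.~Bubeck, L.~Devroye and G.~Lugosi. Finding Adam in random
growing trees. \emph{Random Structures \& Algorithms}, 50:158--172, 2017.

\bibitem{KL} J.~Khim and P.-L. Loh. Confidence sets for the source of a
diffusion in regular trees. arXiv:1510.05461, 2015.

\bibitem{ABF} L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R. Langevin and
S.~T\^etu. Optimal root recovery for uniform attachment trees and $d$-regular
growing trees. arXiv:2411.18614, 2024.

\bibitem{CX} H.~Crane and M.~Xu. Inference on the history of a randomly
growing tree. \emph{J. Roy. Statist. Soc. B}, 83:639--668, 2021.

\bibitem{GKP} R.~Goenka, P.~Keevash and T.~Przyby{\l}owski. Source
localisation in simple random walks. arXiv:2601.10624, 2026.

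\bibitem{BM} J.~V. Bondar and P.~Milnes. Amenability: a survey for
statistical applications of Hunt--Stein and related conditions on groups.
\emph{Z. Wahrsch. Verw. Gebiete}, 57:103--128, 1981.

\bibitem{Stone} M.~Stone. Strong inconsistency from uniform priors.
\emph{J. Amer. Statist. Assoc.}, 71:114--116, 1976.

\bibitem{JS} W.~James and C.~Stein. Estimation with quadratic loss.
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, 1:361--379, 1961.

\end{thebibliography}
\end{document}
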